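\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\LARGE \bf Global Existence for Reaction-Diffusion Systems in Protein Networks via Positivity of the Heat Semigroup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proteins that diffuse, bind in pairs and dissociate are described by a reaction-diffusion system with quadratic mass-action terms. Yang and Tomlin showed that this system has a nonnegative global classical solution for every network topology, by reducing the question to a theorem based on duality and maximal $L^p$ regularity. We give a short direct proof, valid in every dimension and for all positive diffusivities. Our a priori estimate uses only the fact that the heat semigroup preserves order and constants. Its main step is a change of variables that bounds the composition of two heat potentials with different diffusivities by an elliptic resolvent. With this step, the supremum of the concentrations satisfies a linear Gronwall inequality. The resulting bound is explicit and depends on neither the domain nor its dimension. We also recover the adjoint formulae for the gradients used in parameter identification.
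\end{abstract}

\section{Introduction}

A reaction-diffusion model of a protein network can be fitted to data only if its solution exists throughout the observation period, for every parameter value that the fitting procedure may try. This is not obvious, because binding rates are quadratic and, when the diffusivities differ, the total concentration obeys no maximum principle. The key result of Yang and Tomlin \cite[Theorem 1]{YT} is that networks built from pairwise binding, dissociation and conversion never blow up. Their proof checks the hypotheses of a general theorem in \cite{Pierre}, where the analytic work is done.

Three existing methods yield this result in every dimension. $(i)$ \emph{Duality} methods \cite{Morgan,Pierre} pass $L^p$ bounds from one species to the next. However, they require maximal $L^p$ regularity for large $p$, followed by an $L^p$--$L^\infty$ estimate. $(ii)$ \emph{$L^p$-energy} methods \cite{FMTY} avoid duality. They instead construct, for each integer $p$, a polynomial functional of degree $p$ whose coefficients are adapted to both diffusion and reaction, and they also end with an $L^p$--$L^\infty$ estimate. $(iii)$ \emph{Interpolation} methods \cite{Kanel,FMT} treat general quadratic systems with mass control. On a bounded domain, they use H\"older estimates for equations with measurable coefficients and bounds on derivatives of the heat kernel. Other arguments apply to a single reaction or in low dimensions \cite{Rothe,Feng,BR}. In particular, the recent short proof in \cite{BDD} concerns one reversible four-species reaction in dimension at most three.

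In this article, we prove the theorem of Yang and Tomlin by estimating the supremum of the solution directly. The proof has two advantages. First, it is elementary: it consists of one differential inequality, one change of variables and Gronwall's lemma. It needs no energy functional, Sobolev inequality, heat kernel bound or bootstrap, and parabolic regularity appears only in the standard local existence theorem. Second, it gives an explicit bound in which the domain and the dimension play no role. Methods $(i)$--$(iii)$ cover larger classes of systems; our simplification comes from using the product form of the binding rates.

Several ingredients have predecessors. Applying $(1-\Delta)^{-1}$ to obtain a pointwise differential inequality, as in Lemma \ref{lem:res}, is a device used by Fujie and Jiang for chemotaxis \cite{FJ}. The closest estimate to Lemma \ref{lem:pot} that we know is in \cite{FMT}, following \cite{Kanel}: the heat potential of a concentration is bounded if its diffusivity exceeds all those of the system. We need it only to differ from the diffusivity of that species. The change of variables that achieves this is modeled on the transversality estimates for one-dimensional discrete-velocity equations \cite{Tartar}. Bounding the potential of a reaction rate through the equation of a reactant is classical \cite{MP}; it is usually combined with a comparison of Gaussian kernels, as in \cite{HR,DA}. Finally, induction on the size of a complex is standard for coagulation equations \cite{Wrzosek}.

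\section{Reaction-Diffusion Models of Protein Networks}

Let $\Omega\subset\mathbb{R}^\eta$, $\eta\geq1$, be a bounded domain with outer normal $\nu$. As in the theory of classical solutions on which \cite{YT} relies, $\partial\Omega$ is understood to be smooth. The concentrations $u=(u_1,\dots,u_N)$ of the species $\mathbf{X}_1,\dots,\mathbf{X}_N$ satisfy
\begin{subequations}\label{sys}
\begin{align}
&\partial_t u_i-d_i\Delta u_i=r_i(u,k)\quad\text{in }\Omega\times(0,T),\\
&\partial_\nu u_i=0\quad\text{on }\partial\Omega\times(0,T),\\
&u_i(\cdot,0)=u_i^0\quad\text{in }\Omega,
\end{align}
\end{subequations}
where $d\in(0,\infty)^N$, $k\in(0,\infty)^M$ and $0\leq u_i^0\in L^\infty(\Omega)$. There are $M\geq1$ reactions, a reversible one being counted twice. The model of \cite{YT} is mass-action kinetics under three assumptions:
\begin{enumerate}[(A)]
\item a binding event joins at most two molecules;
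\item a dissociation event releases at most two molecules;
\item no event is both a binding and a dissociation.
\end{enumerate}
The species are numbered there by increasing number of constituent proteins, so that a complex comes after the two molecules from which it is formed. Hence every reaction, with rate constant $k_\alpha$, is of one of two types:
\begin{itemize}
\item a \emph{binding} $\mathbf{X}_l+\mathbf{X}_m\to\mathbf{X}_n$ with rate $k_\alpha u_lu_m$, where $l,m<n$ and $l=m$ is allowed;
\item a \emph{first-order reaction} with rate $k_\alpha u_j$, which replaces one molecule of $\mathbf{X}_j$ by at most two molecules of any species.
\end{itemize}
We use nothing else about the network. In particular, we assume neither reversibility nor conservation of mass.

Write $r_i=P_i-Q_i$, where $P_i$ and $Q_i$ are the sums of the rates of the reactions that produce and consume $\mathbf{X}_i$, counted with multiplicity. For example, $\mathbf{X}_1+\mathbf{X}_2\rightleftharpoons\mathbf{X}_3$ gives $Q_1=Q_2=P_3=k_1u_1u_2$ and $P_1=P_2=Q_3=k_2u_3$. We set
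\[
\rho=\sum_i u_i,\qquad P=\sum_iP_i,\qquad \rho_*=\Big\|\sum_i u_i^0\Big\|_{L^\infty(\Omega)},\qquad \kappa=\sum_\alpha k_\alpha,\qquad D=\max_i d_i.
\]
Let $\delta$ be the smallest nonzero value of $|d_i-d_j|$, with $\delta=1$ if all diffusivities are equal.

\subsection{A direct proof of global existence}

We use the same notion of solution as \cite{Pierre,YT}.

\begin{definition}
A \emph{classical solution} on $[0,T)$ is a function $u\in C([0,T);L^1(\Omega)^N)$ that satisfies \eqref{sys} almost everywhere and such that, whenever $0<\epsilon<T'<T$,
\begin{itemize}
\item $u$ is bounded on $\Omega\times[0,T']$;
\item $u_t$, $u_{x_i}$ and $u_{x_ix_j}$ belong to $L^p(\Omega\times(\epsilon,T'))^N$ for all $p\in[1,\infty)$.
\end{itemize}
It is \emph{global} if $T=\infty$.
\end{definition}

We take two standard facts for granted.

\emph{Local existence} (see \cite[Lemma 1.1]{Pierre} or \cite{Rothe}). For any locally Lipschitz $r$ and bounded $u^0$, the system \eqref{sys} has a unique classical solution on a maximal interval $[0,T_{\max})$. If $T_{\max}<\infty$, then $u$ is unbounded on $\Omega\times[0,T_{\max})$. Moreover, $u\geq0$ provided that $u^0\geq0$ and $r_i\geq0$ at every point of $[0,\infty)^N$ with $u_i=0$. The last condition holds here because every term of $Q_i$ contains the factor $u_i$. From now on, $u$ denotes this nonnegative maximal solution.

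\emph{Positivity of the heat semigroup} (see \cite{Davies}). The Neumann Laplacian generates a contraction semigroup $S(t)$ on $L^2(\Omega)$ such that $S(t)1=1$, and $S(t)f\geq0$ whenever $f\geq0$.

It follows that the resolvent and the heat potentials,
\[
R=(1-\Delta)^{-1}=\int_0^\infty e^{-\sigma}S(\sigma)\,d\sigma,\qquad (K_if)(t)=\int_0^tS\big(d_i(t-s)\big)f(s)\,ds,
\]
preserve order. Also, $R1=1$, and $R\Delta z=Rz-z$ for $z\in H^2(\Omega)$ with $\partial_\nu z=0$. Integrals are taken in $L^2(\Omega)$, and inequalities hold almost everywhere in $\Omega$. Duhamel's formula reads
\begin{equation}\label{duhamel}
u_i+K_iQ_i=S(d_it)u_i^0+K_iP_i\leq\rho_*+K_iP_i,
\end{equation}
and both terms on the left are nonnegative.

We first bound a spatial average of the total production. The estimate holds because each binding lowers the number of molecules.

\begin{lemma}\label{lem:res}
For $0\leq t<T_{\max}$, we have $\displaystyle\int_0^tRP(s)\,ds\leq\rho_*e^{(D+3\kappa)t}$.
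\end{lemma}

\begin{proof}
Let $B$ be the sum of the binding rates, and let $\Lambda\leq\kappa\rho$ be the sum of the first-order rates. Counting molecules gives $P\leq B+2\Lambda$ and $\sum_iQ_i=2B+\Lambda$. Therefore,
\[
P+\sum_ir_i=2P-\sum_iQ_i\leq3\Lambda\leq3\kappa\rho.
\]
The $L^2(\Omega)$-valued function $y(t)=R\rho(t)+\int_0^tRP(s)\,ds$ is continuous on $[0,T_{\max})$ and locally absolutely continuous on $(0,T_{\max})$. By \eqref{sys},
\[
y'=\sum_id_i(Ru_i-u_i)+R\Big(P+\sum_ir_i\Big)\leq(D+3\kappa)R\rho\leq(D+3\kappa)y.
\]
Thus $e^{-(D+3\kappa)t}y(t)\leq y(0)\leq\rho_*$, and the claim follows because $R\rho\geq0$.
\end{proof}

Next, we bound the heat potential of a species at a diffusivity other than its own.

\begin{lemma}\label{lem:pot}
If $d_l\neq d_n$, then for $0\leq t<T_{\max}$,
\[
(K_nu_l)(t)\leq E(t):=\rho_*\big(t+\delta^{-1}e^{(2D+3\kappa)t}\big).
\]
\end{lemma}

\begin{proof}
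By \eqref{duhamel}, $K_nu_l\leq\rho_*t+K_nK_lP$. The semigroup property and Fubini's theorem give
\[
(K_nK_lP)(t)=\int_0^t\!\int_s^tS\big(d_n(t-\tau)+d_l(\tau-s)\big)P(s)\,d\tau\,ds.
\]
In the inner integral, substitute $\sigma=d_n(t-\tau)+d_l(\tau-s)$. This is an affine function of $\tau$ with values in $[0,Dt]$, and $|d\sigma/d\tau|=|d_l-d_n|\geq\delta$. Since $S(\sigma)P(s)\geq0$, we obtain
\[
(K_nK_lP)(t)\leq\frac1\delta\int_0^t\!\int_0^{Dt}S(\sigma)P(s)\,d\sigma\,ds\leq\frac{e^{Dt}}{\delta}\int_0^tRP(s)\,ds.
\]
Lemma \ref{lem:res} completes the proof.
\end{proof}

We can now estimate every binding term linearly in terms of earlier species.

\begin{theorem}\label{thm:main}
For every mass-action network satisfying (A), (B) and (C), the system \eqref{sys} has a unique global classical solution, and this solution is nonnegative. Moreover, for every $T>0$,
\begin{equation}\label{bound}
\sum_{i=1}^Nu_i\leq\rho_*A^N\exp\big(2\kappa A^NT\big)\quad\text{in }\Omega\times[0,T),\qquad\text{where }A=1+M+\kappa E(T).
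\end{equation}
\end{theorem}

\begin{proof}
Fix a finite $T\leq T_{\max}$. For $t<T$, define the finite, nondecreasing functions
\[
V_i(t)=\rho_*+\sup_{s\leq t}\|(K_iP_i)(s)\|_{L^\infty(\Omega)},\qquad W_n=V_1+\dots+V_n,\qquad W_0=0.
\]
By \eqref{duhamel}, both $u_i$ and $K_iQ_i$ are at most $V_i(t)$ on $\Omega\times[0,t]$.

Consider a binding $\mathbf{X}_l+\mathbf{X}_m\to\mathbf{X}_n$. On $\Omega\times[0,t]$, its rate is at most $Q_l$, and it is also at most $k_\alpha V_m(t)u_l$. Hence, on this set,
\begin{equation}\label{cases}
K_n(k_\alpha u_lu_m)\leq
\begin{cases}
K_lQ_l\leq V_l(t)&\text{if }d_l=d_n,\\[2pt]
k_\alpha V_m(t)\,K_nu_l\leq k_\alpha E(T)V_m(t)&\text{if }d_l\neq d_n.
\end{cases}
\end{equation}
The first case uses $K_n=K_l$, and the second uses Lemma \ref{lem:pot}. Because $l,m<n$, both $V_l$ and $V_m$ are at most $W_{n-1}$.

The first-order reactions contribute at most $2\kappa\rho\leq2\kappa W_N$ to $P_n$. Adding the bounds \eqref{cases} over the bindings that produce $\mathbf{X}_n$, we find
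\[
V_n(t)\leq g(t)+\big(M+\kappa E(T)\big)W_{n-1}(t),\qquad g(t):=\rho_*+2\kappa\int_0^tW_N(s)\,ds.
\]
In other words, $W_n\leq g+AW_{n-1}$ for $n=1,\dots,N$. Since $A\geq2$,
\[
W_N(t)\leq(1+A+\dots+A^{N-1})\,g(t)\leq A^N\Big(\rho_*+2\kappa\int_0^tW_N(s)\,ds\Big).
\]
Gronwall's lemma and $\rho\leq W_N$ give \eqref{bound}. If $T_{\max}$ were finite, the choice $T=T_{\max}$ would show that $u$ is bounded on $\Omega\times[0,T_{\max})$, a contradiction. Therefore $T_{\max}=\infty$.
\end{proof}

The two cases in \eqref{cases} cover every choice of diffusivities, including those in which some coincide. The bound \eqref{bound} is not meant to be sharp: it grows quickly with $T$, and it deteriorates when two diffusivities are close but unequal. Neither feature affects global existence.

\section{Gradients for the identification problem}

The proof of global existence is now complete. For completeness, we derive the application made of it in \cite[Theorem 2]{YT}. The computation is the usual adjoint one, as in \cite{YT}. We add a check that the solution is bounded locally uniformly in the parameters.

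Fix $T>0$, and write $\Omega_T=\Omega\times(0,T)$. Let $\theta=(d,k,u^0)$ range over the values allowed in \eqref{sys}, with the norm $\|\theta\|=|d|+|k|+\|u^0\|_{L^\infty}$. Given an observation matrix $F$ and bounded data $c$, the cost is $J(\theta)=\frac12\int_{\Omega_T}|Fu-c|^2$. Its adjoint system is
\begin{equation}\label{adjoint}
-\partial_t\mu-\operatorname{diag}(d)\Delta\mu=r_u^\top\mu-F^\top(Fu-c),\qquad\partial_\nu\mu=0,\qquad\mu(\cdot,T)=0,
\end{equation}
where $r_u$ and $r_k$ denote the Jacobian matrices of $r$ at $(u,k)$. By Theorem \ref{thm:main}, this linear system has bounded coefficients and a bounded source. Picard iteration in Duhamel's formula therefore gives a unique bounded solution on $[0,T]$. The components of $u$ and $\mu$ solve heat equations with bounded data, so they belong to $L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)')$. This justifies the integrations by parts below.

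\begin{theorem}
The cost $J$ is Fr\'echet differentiable, and
\begin{equation}\label{grad}
\frac{\partial J}{\partial d_i}=\int_{\Omega_T}\nabla u_i\cdot\nabla\mu_i,\qquad
\nabla_kJ=-\int_{\Omega_T}r_k^\top\mu,\qquad
\nabla_{u^0}J=-\mu(\cdot,0).
\end{equation}
The first two expressions are finite, and the third belongs to $L^\infty(\Omega)^N$.
\end{theorem}

\begin{proof}
Let $\hat u=u+\tilde u$ be the solution for an admissible $\hat\theta=\theta+\tilde\theta$, where $\|\tilde\theta\|\leq1$ and $\hat d_i\geq d_i/2$. Constants denoted by $C$ or $C_\epsilon$ do not depend on $\tilde\theta$. Let $H$ bound every $u_i$ on $\Omega\times[0,T]$, and let $\tau\leq T$ be the largest time such that every $\hat u_i$ is at most $H+1$ on $\Omega\times[0,\tau]$. We test the equation
\[
\partial_t\tilde u_i-\hat d_i\Delta\tilde u_i=\tilde d_i\Delta u_i+r_i(\hat u,\hat k)-r_i(u,k)
\]
with $\tilde u_i$ and sum over $i$. Since $r$ is Lipschitz on bounded sets and $\nabla u\in L^2(\Omega_T)$, the inequalities of Young and Gronwall give
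\begin{equation}\label{energy}
\sup_{t\leq\tau}\|\tilde u(t)\|_{L^2(\Omega)}+\|\nabla\tilde u\|_{L^2(\Omega_\tau)}\leq C\|\tilde\theta\|.
\end{equation}

We claim that $\tau=T$ for small $\tilde\theta$. Choose $\epsilon>0$, independent of $\tilde\theta$, such that $\epsilon|r(\hat u,\hat k)|\leq\frac14$ on $\Omega_\tau$. For $t\leq\tau$, apply Duhamel's formula starting at time $\max(t-\epsilon,0)$. For $\sigma>0$, the operator $S(\sigma)$ maps $L^2(\Omega)$ boundedly into $L^\infty(\Omega)$, with norm nonincreasing in $\sigma$ \cite{Davies}. Using this and \eqref{energy} if $t>\epsilon$, and the initial values otherwise, we get
\[
\hat u_i(t)\leq H+C_\epsilon\|\tilde\theta\|+\tfrac14\leq H+\tfrac12
\]
for small $\tilde\theta$. If $\tau<T$, then Duhamel's formula starting at $\tau$, whose source is bounded by Theorem \ref{thm:main}, would extend the bound $H+1$ beyond $\tau$. This proves the claim.

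Taylor's formula now gives, on $\Omega_T$,
\[
\partial_t\tilde u-\operatorname{diag}(d)\Delta\tilde u-r_u\tilde u=\operatorname{diag}(\tilde d)\Delta\hat u+r_k\tilde k+O(|\tilde u|^2+|\tilde k|^2).
\]
We test this equation with the bounded function $\mu$ and use \eqref{adjoint} and \eqref{energy} to obtain
\[
\int_{\Omega_T}(Fu-c)\cdot F\tilde u=\sum_i\tilde d_i\int_{\Omega_T}\nabla\hat u_i\cdot\nabla\mu_i-\int_{\Omega_T}\mu\cdot r_k\tilde k-\int_\Omega\mu(\cdot,0)\cdot\tilde u^0+O(\|\tilde\theta\|^2).
\]
By \eqref{energy}, replacing $\nabla\hat u_i$ with $\nabla u_i$ changes the right side by $O(\|\tilde\theta\|^2)$, and the left side equals $J(\hat\theta)-J(\theta)+O(\|\tilde\theta\|^2)$. This proves \eqref{grad}. The final assertion holds because $u$ and $\mu$ are bounded and have gradients in $L^2(\Omega_T)$.
\end{proof}

The formulae of \cite{YT} follow from \eqref{grad} by writing $\int_\Omega\nabla u_i\cdot\nabla\mu_i=-\int_\Omega\mu_i\Delta u_i$ and, when $u^0=G(I)$ is an affine function of the unknown initial values $I$, applying the chain rule.

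\section{Example: the f-actin signaling network}

The network in \cite[Appendix B]{YT} has $33$ species and $48$ reactions. In the numbering used there, every binding satisfies $l,m<n$ except $\mathbf{X}_{18}+\mathbf{X}_{33}\to\mathbf{X}_{30}$, the binding of cofilin to f-actin. Exchanging the labels $30$ and $33$ removes this exception.

The concentration $v$ of Ephrin-A1 is prescribed, so its binding to EphA2 is a first-order reaction with the variable coefficient $k_1v(x,t)$. If $v$ is nonnegative and bounded, the local theory is unchanged, and our estimates use only an upper bound on this coefficient. Theorem \ref{thm:main} therefore applies, with $k_1\|v\|_{L^\infty}$ in place of $k_1$ in the definition of $\kappa$.

\section{Conclusion}

We have proved the global existence theorem of Yang and Tomlin from local existence and the positivity of the heat semigroup. If a complex diffuses at the same rate as one of its reactants, its production is controlled by the consumption of that reactant. If the rates differ, the heat potential of the reactant is bounded in advance. In both cases the quadratic term admits a linear estimate, and Gronwall's lemma excludes blow-up for every network and in every dimension.

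\begin{thebibliography}{99}

\bibitem{BR} D. Bothe and G. Rolland, ``Global existence for a class of reaction-diffusion systems with mass action kinetics and concentration-dependent diffusivities,'' arXiv:1402.4846, 2014.

\bibitem{BDD} H. Bouton, L. Desvillettes, and H. Dietert, ``Simple proofs for the existence of smooth solutions to a reaction-diffusion system modeling reversible chemistry,'' arXiv:2605.23709, 2026.

\bibitem{Davies} E. B. Davies, \emph{Heat Kernels and Spectral Theory}. Cambridge University Press, 1989.

\bibitem{DA} R. Douaifia and S. Abdelmalek, ``Global existence and uniform bounds for reaction-diffusion systems with super-exponential nonlinearities on bounded domains,'' arXiv:2612.17022, 2026.

\bibitem{FMT} K. Fellner, J. Morgan, and B. Q. Tang, ``Global classical solutions to quadratic systems with mass control in arbitrary dimensions,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol. 37, pp. 281--307, 2020.

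\bibitem{Feng} W. Feng, ``Coupled system of reaction-diffusion equations and applications in carrier facilitated diffusion,'' \emph{Nonlinear Anal.}, vol. 17, pp. 285--311, 1991.

\bibitem{FMTY} W. E. Fitzgibbon, J. Morgan, B. Q. Tang, and H.-M. Yin, ``Reaction-diffusion-advection systems with discontinuous diffusion and mass control,'' arXiv:2103.16863, 2021.

\bibitem{FJ} K. Fujie and J. Jiang, ``Comparison methods for a Keller--Segel-type model of pattern formations with density-suppressed motilities,'' arXiv:2001.01288, 2020.

\bibitem{HR} A. Hammond and F. Rezakhanlou, ``Moment bounds for the Smoluchowski equation and their consequences,'' arXiv:math/0610090, 2006.

\bibitem{Kanel} J. I. Kanel, ``Solvability in the large of a system of reaction-diffusion equations with the balance condition,'' \emph{Differential Equations}, vol. 26, pp. 331--339, 1990.

\bibitem{MP} R. H. Martin and M. Pierre, ``Nonlinear reaction-diffusion systems,'' in \emph{Nonlinear Equations in the Applied Sciences}. Academic Press, 1992, pp. 363--398.

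\bibitem{Morgan} J. Morgan, ``Global existence for semilinear parabolic systems,'' \emph{SIAM J. Math. Anal.}, vol. 20, pp. 1128--1144, 1989.

\bibitem{Pierre} M. Pierre, ``Global existence in reaction-diffusion systems with control of mass: a survey,'' \emph{Milan J. Math.}, vol. 78, pp. 417--455, 2010.

\bibitem{Rothe} F. Rothe, \emph{Global Solutions of Reaction-Diffusion Systems}, Lecture Notes in Mathematics, vol. 1072. Springer, 1984.

\bibitem{Tartar} L. Tartar, ``Some existence theorems for semilinear hyperbolic systems in one space variable,'' MRC Technical Summary Report, University of Wisconsin--Madison, 1980.

\bibitem{Wrzosek} D. Wrzosek, ``Existence of solutions for the discrete coagulation-fragmentation model with diffusion,'' \emph{Topol. Methods Nonlinear Anal.}, vol. 9, pp. 279--296, 1997.

\bibitem{YT} I. Yang and C. J. Tomlin, ``Identification of parameters and initial values for reaction-diffusion systems in protein networks (extended version),'' arXiv:1308.1930, 2013.

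\end{thebibliography}

\end{document}
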